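\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Plotkin-type Bounds from Preimage Sizes Alone for Function-Correcting Codes with $b$-Symbol and Sum-Rank Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function-correcting code (FCC) is a systematic code that protects a function of a length-$k$ message against $t$ errors. Sampath, Rashid Ummer and Rajan recently bounded the redundancy of FCCs under the $b$-symbol and sum-rank distances in terms of the sizes of the preimage sets and the distances inside them. Their bounds subtract a term that is typically linear in $k$, and they are below $3$ for every function once $k\ge 8t$. In this paper, with the field, $b$ and the matrix size fixed, we show that this term can be replaced by $O(\sqrt{kH})$, where $H$ is the entropy of the function value. We also prove, for all $k$ and $t$, that if no preimage holds more than a fraction $\alpha<1$ of the messages, then the redundancy is at least $L-O(t/\beta+\sqrt t)$. Here $L$ is the limiting Plotkin length for distance $2t$, and $\beta=\ln(1/\alpha)/\ln(2+k/t^2+\ln(1/\alpha))$. As $t\to\infty$, the size constraint forces redundancy at least $(1-o(1))L$ if and only if $\beta\to\infty$. The order $t/\beta$ is optimal when $k/t^2$ exceeds a fixed polynomial in $\ln(1/\alpha)$ and $2\le\beta\le c\sqrt t$ for a small constant $c$. For $t=\lceil\epsilon\sqrt k\rceil$ and $\alpha=\epsilon^\gamma$ with non-integer $\gamma>0$, we determine the best possible bound asymptotically, as $k\to\infty$ and then $\epsilon\to0$.
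\end{abstract}

\section{Introduction}
Function-correcting codes (FCCs) were proposed by Lenz \textit{et al.} \cite{LBWY} for receivers that need only the value of a function $f$ of the message. Two codewords have to be far apart only when their messages have different function values. The main question is how the least possible redundancy depends on $f$.

FCCs were extended to the $b$-symbol distance in \cite{AAY} and to the sum-rank distance in \cite{SS}. These works give a Plotkin-type bound for any chosen set of messages, in terms of its distance requirement matrix (DRM). To use such a bound one has to find a good set, or else sum over the whole message space. The second choice leads to bounds that involve only the preimage sizes and the distances within preimages. Such bounds were obtained for the Hamming and Lee distances in \cite{WG,Mono}, and for the $b$-symbol and sum-rank distances by Sampath, Rashid Ummer and Rajan \cite[Theorems 1 and 2]{SRR}, which is the work closest to ours. Upper bounds for functions with few values in each ball appear in \cite{Local,Localb}. Vertex isoperimetry was applied to non-systematic FCCs for two-valued functions in \cite{RJR}.

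Summing over the whole space is costly, because two typical messages are at distance of order $k$. For $k\ge8t$, the bounds of \cite{SRR} and the bounds from the full DRM are all below $3$. We show that the preimage sizes alone guarantee a much better set, consisting of nearby messages with distinct function values. Let $L=2t/(1-q^{-b})$ for the $b$-symbol distance, and $L=2t/(m(1-q^{-m}))$ for the sum-rank distance on $m\times m$ matrices. For fixed $q$, $b$ and $m$, our contributions are the following.
\begin{itemize}
\item We show that the term subtracted in \cite{SRR} can be capped at $O(\sqrt{kH})$, where $H$ is the entropy of the function value. The resulting bounds are never weaker than those of \cite{SRR}. For a fixed number of values with densities bounded below, we determine the redundancy up to $O(\sqrt k)$. This error order cannot be reduced in general.
\item If all preimage densities are at most $\alpha<1$, we prove that the redundancy is at least $L-O(t/\beta+\sqrt t)$, where
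\begin{equation}\label{eq:beta}
\beta=\frac{\ln(1/\alpha)}{\ln\Lambda},\qquad \Lambda=2+\frac{k}{t^2}+\ln\frac1\alpha .
\end{equation}
\item We prove that, as $t\to\infty$, the condition $\beta\to\infty$ is necessary and sufficient for the size constraint to force redundancy at least $(1-o(1))L$. For long messages and $2\le\beta\le c\sqrt t$, the order $t/\beta$ is optimal. For $t=\lceil\epsilon\sqrt k\rceil$ and $\alpha=\epsilon^\gamma$ with $\gamma$ not an integer, we find the exact leading constant of the best bound as $k\to\infty$ and then $\epsilon\to0$. It is a step function of $\gamma$.
\end{itemize}

The first bound uses concentration of measure \cite{Marton,McD}. Concentration alone is not enough when $t$ is far below $\sqrt k$. There we adapt Gromov's filling method \cite{Gromov}, in the elementary form used by Karasev \cite{Karasev} for colourings of grids; see also \cite{Matdinov}. The exact constants also use the invariance principle \cite{MOO,IM}.

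\subsection{Organization}
Section \ref{sec:prelim} recalls the two distances and the known bounds. Section \ref{sec:near} finds nearby messages with distinct values. Sections \ref{sec:b} and \ref{sec:sr} give the bounds for the $b$-symbol and sum-rank distances. Section \ref{sec:tight} treats their tightness, and Section \ref{sec:concl} lists what remains open.

\noindent\textit{Notations:} We write $[M]=\{1,\dots,M\}$ and $[x]^+=\max\{x,0\}$, and $d_H$ is the Hamming distance. The density of a set is its probability under the uniform distribution. A subcube of $\Sigma^n$ is obtained by fixing some coordinates and leaving the others free. Implied constants depend only on $q$, $b$, $m$, on subscripts, and on parameters declared to be fixed.

\section{Preliminaries}\label{sec:prelim}
\subsection{$b$-symbol distance}
\begin{defn}[\cite{YBS}]
For words $x,y$ of equal length over $\F_q$, $d_b(x,y)$ is the number of positions $i$ with $(x_i,\dots,x_{i+b-1})\ne(y_i,\dots,y_{i+b-1})$, where indices are read cyclically.
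\end{defn}
We have $d_H\le d_b\le b\,d_H$. Equivalently, $d_b(x,y)$ is the sum of $\min\{g,b\}$ over the cyclic gaps $g$ between consecutive positions where $x$ and $y$ differ. Concatenation affects only the wrap-around gaps, and $d_b$ is additive under concatenation up to an error of at most $b-1$ \cite{AAY}.

\subsection{Sum-rank distance}
\begin{defn}[see \cite{SS}]
For words $x,y$ of equal length whose symbols lie in $\F_q^{m\times m}$, $d_{srk}(x,y)=\sum_i\operatorname{rk}(x_i-y_i)$.
\end{defn}
This distance is additive under concatenation. It is at least the number of differing symbols and at most the number of differing columns.

\subsection{Function-correcting codes under the two distances}
Let $d$ be $d_b$ or $d_{srk}$, and let the message space $\X$ be $\F_q^k$ or $(\F_q^{m\times m})^k$, respectively.
\begin{defn}[\cite{AAY,SS}]
Let $f$ be a function on $\X$ and let $t\ge1$. An encoding $u\mapsto(u,p(u))$, where $p(u)$ has $r$ symbols, is an FCC for $f$ if $d((u,p(u)),(v,p(v)))\ge2t+1$ whenever $f(u)\ne f(v)$. The least such $r$ is the optimal redundancy, written $r_b^f$ or $r_{srk}^f$, or $r^f$ for either.
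\end{defn}
We view $\X$ as $\Sigma^n$, measure $d_H$ in this representation, and use the following parameters.
\[
\begin{array}{l|cccccc}
 &\Sigma&n&\lambda&w&Q&D\\ \hline
b\text{-symbol}&\F_q&k&b&1&q^b&2t-b+2\\
\text{sum-rank}&\F_q^m\ \text{(columns)}&mk&1&m&q^m&2t+1
\end{array}
\]
In both cases $n=wk$, $D=2t+2-\lambda$, $d\le\lambda d_H$, and
\begin{equation}\label{eq:concat}
\bigl|d((u,p),(v,p'))-d(u,v)-d(p,p')\bigr|\le\lambda-1 .
\end{equation}
Put $\theta=1-1/Q$, so that $L=2t/(w\theta)$. For $M\ge2$, let
\[
\theta_M=\frac{M^2(Q-1)-a(Q-a)}{QM(M-1)},\qquad a=M\bmod Q .
\]
This is the largest fraction of pairs that a map $[M]\to[Q]$ can separate, and balanced maps attain it. We have $1/\theta_M\ge(1-1/M)/\theta$, with equality when $Q$ divides $M$.

Let $f$ have $E\ge2$ values, with preimage densities $\mu_1\ge\dots\ge\mu_E$. Define
\[
P=\sum_i\mu_i^2,\qquad H=\sum_i\mu_i\ln\frac1{\mu_i},\qquad
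W=\frac1{|\X|^2}\sum_{u,v:\,f(u)\ne f(v)}d(u,v).
\]
Let $\Delta_M$ be the least mean pairwise Hamming distance of $M$ messages with distinct function values, with $\Delta_M=\infty$ if $E<M$. The next lemma is the usual Plotkin argument \cite{LBWY,AAY,SS}.

\begin{lem}\label{lem:plotkin}
If $u_i$ lies in the $i$th preimage for each $i\in[E]$, and $2\le M\le E$, then
\[
w\theta\,r^f\ge D(1-P)-\sum_{i\ne j}\mu_i\mu_jd(u_i,u_j),\qquad
w\theta_M\,r^f\ge D-\lambda\Delta_M .
\]
\end{lem}
\begin{IEEEproof}
By \eqref{eq:concat}, $d(p(u),p(v))\ge D-d(u,v)$ when $f(u)\ne f(v)$. A redundancy word of length $r$ has $wr$ windows or columns, each taking one of $Q$ values, and $d$ is at most the number of these that differ. One window or column separates two independent, identically distributed words with probability at most $\theta$. It also separates at most a fraction $\theta_M$ of the pairs among $M$ words. Averaging gives the two inequalities.
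\end{IEEEproof}

In this notation, Theorem 1 of \cite{SRR} and the stronger form of its Theorem 2 both read
\begin{equation}\label{eq:known}
r^f\ge\frac{D(1-P)-W}{w\theta}.
\end{equation}
For upper bounds we use standard codes.

\begin{lem}\label{lem:codes}
For $M\ge2$ and $g\ge1$, there is a code with $M$ words, minimum distance at least $g$ and length at most $g/(w\theta_M)+O_M(1)$. If $M$ is a power of $Q$, the last term can be taken to be $M$.
\end{lem}
\begin{IEEEproof}
Let $\mathcal A=\F_q^b$ in the $b$-symbol case. In the sum-rank case, let $\mathcal A$ consist of the multiplication matrices of $\F_{q^m}$, whose nonzero differences have rank $m$. Fix a balanced map $c:[M]\to\mathcal A$. For each permutation $\pi$ of $[M]$, give word $i$ a segment of $\ell$ copies of $c(\pi(i))$. Any two words differ in $\theta_MM!$ segments. Such a segment has length $\ell b$ and contributes at least $\ell b-b+1$ to $d_b$, or has length $\ell$ and contributes $\ell m$ to $d_{srk}$. Take the least sufficient $\ell$.

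If $M$ is a power of $Q$, repeat a simplex code instead. For $d_{srk}$, use the simplex code over $\F_Q\cong\mathcal A$, which has length $(M-1)/(Q-1)$ and distance $mM/Q$. For $d_b$, use the words $(\operatorname{Tr}_{\F_M/\F_q}(x\omega^i))_{i=0}^{M-2}$, where $x\in\F_M$ and $\omega$ is primitive. Window $i$ vanishes exactly when $x\omega^i$ lies in a fixed subspace of size $M/Q$, so the distance is $M-M/Q$. Both codes have length less than $M$ and distance $w\theta_M$ times their length.
\end{IEEEproof}

Call $f$ \emph{$M$-colourable} if its values can be given $M$ colours so that messages with different values of the same colour differ in more than $2t$ symbols. Every $f$ is $E$-colourable. Appending a codeword of distance $2t+\lambda$ for the colour gives an FCC, by \eqref{eq:concat}. Hence an $M$-colourable function satisfies
\begin{align}
r^f&\le\frac{2t}{w\theta_M}+O_M(1),\label{eq:up1}\\
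r^f&\le L\Bigl(1-\frac1M\Bigr)+M+2\lambda\quad\text{if $M$ is a power of $Q$.}\label{eq:up2}
\end{align}

\section{Nearby Messages with Distinct Function Values}\label{sec:near}
This section bounds $\Delta_M$ for functions on $\Sigma^n$, where $\Sigma$ is any finite alphabet. A tuple is called \emph{rainbow} if its entries have distinct function values.

\subsection{A consequence of concentration}
\begin{lem}\label{lem:conc}
(a) Let $V_1,\dots,V_M\subseteq\Sigma^N$ have densities $\eta_i>0$, and let $\pi$ be a probability vector. There are $z\in\Sigma^N$ and $v_i\in V_i$ with
\[
\sum_i\pi_id_H(z,v_i)\le\sqrt{\frac N2\sum_i\pi_i\ln\frac1{\eta_i}} .
\]
In particular, $\Delta_M\le\sqrt{2n\ln(1/\mu_M)}$ for $2\le M\le E$.

(b) Let $x_1,\dots,x_M$ be possibly dependent random messages, each uniform on the same subcube with at most $N$ free coordinates. If they are rainbow with probability at least $\eta>0$, then $\Delta_M^2\le2N\ln(M^M/\eta)$.
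\end{lem}
\begin{IEEEproof}
(a) For uniform $z$, let $g=d_H(z,V_i)$ have mean $\bar g$. The bounded differences inequality \cite{McD} gives $\Ex e^{s(\bar g-g)}\le e^{s^2N/8}$. The left side is at least $\eta_ie^{s\bar g}$. Taking $s=4\bar g/N$ gives $\bar g^2\le(N/2)\ln(1/\eta_i)$. Now average over $i$, use concavity of the square root, and fix a suitable $z$. The bound on $\Delta_M$ follows from uniform $\pi$ and the triangle inequality.

(b) Colour the function values independently and uniformly from $[M]$. With probability at least $\eta M^{-M}$, $f(x_i)$ has colour $i$ for every $i$. Fix a colouring for which this remains true. Every colour then has density at least $\eta M^{-M}$ in the subcube. Apply (a) to the $M$ colour classes with uniform $\pi$.
\end{IEEEproof}

\subsection{A covering lemma}
We next show that small preimages force rainbow tuples with non-negligible probability. Let $(\Omega,\nu)$ be a probability space. A \emph{contraction in $K$ steps} is a list of measurable maps $\Gamma_0,\dots,\Gamma_K:\Omega^2\to\Omega$, each carrying $\nu\times\nu$ to $\nu$, with $\Gamma_0(x,y)=x$ and $\Gamma_K(x,y)=y$. For $\mathbf x=(x_0,\dots,x_j)$, $i\in[K]$ and $0\le l\le j$, put
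\[
S_{i,l}(\mathbf x;y)=\bigl(\Gamma_{i-1}(x_0,y),\dots,\Gamma_{i-1}(x_l,y),\Gamma_i(x_l,y),\dots,\Gamma_i(x_j,y)\bigr).
\]
Define lists $\T_j$ of distributions on $\Omega^{j+1}$ as follows. The list $\T_0$ consists of $\nu$. For each member of $\T_j$ and each pair $(i,l)$, the list $\T_{j+1}$ contains the law of $S_{i,l}(\mathbf x;y)$, where $\mathbf x$ is drawn from that member and $y\sim\nu$ is independent of $\mathbf x$. Thus $\T_j$ has $K^jj!$ members, counted with repetition. Under each of them, every entry has law $\nu$.

\begin{lem}\label{lem:cover}
Let $M\ge2$ and $B=2KM^2$. Let $f$ be a measurable function on $\Omega$ with finitely many values, each of probability at most $\alpha$. If $4\alpha B^{M-2}\le1$, then under some member of $\T_{M-1}$ the tuple is rainbow with probability at least $B^{1-M}$.
\end{lem}
The descending induction below follows \cite{Gromov,Karasev}. We carry error terms through it, because we need a probability and not just one tuple.

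\begin{IEEEproof}
\textit{Step 1: filling.} A $j$-cochain is a measurable map $z:\Omega^{j+1}\to\F_2$. Let $\|z\|$ be the sum of $\Pr(z\ne0)$ over the members of $\T_j$. This quantity is subadditive. The $(j+1)$-cochain $\delta z$ is the sum of the values of $z$ on the tuples obtained by deleting one entry. For a $(j+1)$-cochain $z$ and $y\in\Omega$, define the $j$-cochain
\[
(C_yz)(\mathbf x)=\sum_{i,l}z(S_{i,l}(\mathbf x;y)).
\]
The definition of $\T_{j+1}$ gives
\begin{equation}\label{eq:cone}
\Ex_y\|C_yz\|\le\|z\| .
\end{equation}
Apply the prism identity \cite[proof of Theorem 2.10]{Hatcher} modulo $2$ to the maps $\Gamma_{i-1}(\cdot,y)$ and $\Gamma_i(\cdot,y)$, and sum over $i$. The sum telescopes to
\begin{equation}\label{eq:prism}
\delta C_yz+C_y\delta z=z+z(y,\dots,y),
\end{equation}
where the first term is absent for $0$-cochains.

Call $z$ normalized if it vanishes whenever two consecutive entries agree. Sums and the maps $C_y$ preserve this property. Let $z$ be a normalized $j$-cochain with $j\ge1$, so that $z(y,\dots,y)=0$. By \eqref{eq:cone} and Markov's inequality, there is a $y$ for which $F=C_yz$ and $G=C_y\delta z$ satisfy
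\begin{equation}\label{eq:fill}
z=\delta F+G,\qquad\|F\|\le2\|z\|,\qquad\|G\|\le2\|\delta z\| .
\end{equation}

\textit{Step 2: descent.} For a set $\sigma$ of $j+1$ function values, let $z_\sigma$ be the indicator of $\{f(x_0),\dots,f(x_j)\}=\sigma$. It is a normalized $j$-cochain. Write $\sigma\succ\tau$ if $\sigma$ is $\tau$ with one value added. Then
\[
\delta z_\tau=\sum_{\sigma\succ\tau}z_\sigma .
\]
Indeed, this is immediate on a rainbow tuple. On any other tuple, the number of deletions that leave a rainbow tuple with value set $\tau$ is $0$ or $2$.

Put $a_\sigma=z_\sigma$ for $|\sigma|=M-1$. Once $a_\sigma$ is defined and $|\sigma|\ge2$, write $a_\sigma=\delta F_\sigma+G_\sigma$ as in \eqref{eq:fill}. For $|\tau|=M-2,\dots,1$ in turn, put
\[
a_\tau=z_\tau+\sum_{\sigma\succ\tau}F_\sigma .
\]
These cochains are normalized, and
\begin{equation}\label{eq:err}
\delta a_\tau=\sum_{\sigma\succ\tau}(z_\sigma+a_\sigma+G_\sigma)=\sum_{\sigma\succ\tau}G_\sigma .
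\end{equation}
For the last equality, the terms $z_\sigma+a_\sigma$ vanish if $|\tau|=M-2$. Otherwise their sum contains each $F_{\sigma'}$ with $\sigma'\supset\tau$ and $|\sigma'|=|\tau|+2$ exactly twice.

\textit{Step 3: the last cochains are small.} Fix a value $v$. Let $A_j$ and $Z_j$ be the sums of $\|a_\sigma\|$ and $\|z_\sigma\|$ over the sets $\sigma\ni v$ of size $j+1$. The events $z_\sigma\ne0$ are disjoint, and each requires an entry with value $v$. Hence $Z_j\le K^j(j+1)!\,\alpha$. Moreover, $A_{M-2}=Z_{M-2}$ and $A_{j-1}\le Z_{j-1}+2jA_j$. It follows that
\[
\|a_{\{v\}}\|=A_0\le\alpha\sum_{j=0}^{M-2}(2K)^jj!\,(j+1)!\le2\alpha B^{M-2}\le\frac12 .
\]
By \eqref{eq:prism} and \eqref{eq:cone},
\[
A_0\le2A_0(1-A_0)=\Ex_y\|a_{\{v\}}+a_{\{v\}}(y)\|\le\|\delta a_{\{v\}}\| .
\]

\textit{Step 4: the errors are large.} Let $Y_j=\sum_{|\sigma|=j+1}\|\delta a_\sigma\|$. Each $F_{\{v,v'\}}$ occurs twice in $\sum_va_{\{v\}}$, so this sum is the constant $1$. Step 3 therefore gives $Y_0\ge1$. By \eqref{eq:fill} and \eqref{eq:err}, $Y_{j-1}\le2(j+1)Y_j$. If $\eta$ is the largest rainbow probability in $\T_{M-1}$, then
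\[
Y_{M-2}\le M\sum_{|\sigma|=M}\|z_\sigma\|\le K^{M-1}M!\,\eta .
\]
Combining these inequalities gives $1\le2^{M-2}(M-1)!\,K^{M-1}M!\,\eta\le B^{M-1}\eta$.
\end{IEEEproof}

\subsection{Bounds in terms of the largest preimage}
\begin{lem}\label{lem:cube}
Let $M\ge2$ and $K\ge1$ be integers with $4\mu_1(2KM^2)^{M-2}\le1$. Then
\[
\Delta_M\le M\max\Bigl\{1,\,2\sqrt{n\ln(2KM^3)/K}\Bigr\}.
\]
\end{lem}
\begin{IEEEproof}
Split the coordinates into $K$ possibly empty blocks of size at most $\lceil n/K\rceil$. Let $\Gamma_i(x,y)$ take its first $i$ blocks from $y$ and the others from $x$. This is a contraction of $\Sigma^n$ with the uniform distribution.

By induction, a tuple drawn from a member of $\T_j$ is built from $j+1$ independent uniform words. Each block of each entry is copied from a prescribed one of these words. Outside at most $j$ exceptional blocks, the prescription is the same for all entries, since $S_{i,l}$ can make only block $i$ newly exceptional. Given the non-exceptional blocks, every entry is thus uniform on one and the same subcube.

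By Lemma \ref{lem:cover} and averaging, some subcube with $N\le(M-1)\lceil n/K\rceil$ free coordinates satisfies the hypothesis of Lemma \ref{lem:conc}(b) with $\eta=(2KM^2)^{1-M}$. If $K>n$, this subcube contains a rainbow tuple and has diameter less than $M$. If $K\le n$, apply Lemma \ref{lem:conc}(b) with $N\le2Mn/K$ and $M^M/\eta\le(2KM^3)^M$.
\end{IEEEproof}

For fixed $M$, Lemma \ref{lem:cube} gives $\Delta_M\le\epsilon\sqrt n$ when $n$ is large and $\mu_1$ is below roughly $\epsilon^{2(M-2)}$. We now halve this exponent when $\epsilon$ is fixed and $n\to\infty$.

For a function $g$ on $\Sigma^n$, let $T_\rho g(x)$ be the mean of $g$ after each coordinate of $x$ is independently resampled with probability $1-\rho$. The influence of coordinate $j$ on a real function $g$ is $\Ex\operatorname{Var}_{x_j}g$. Fix an orthonormal basis of the real functions on $\Sigma$ that contains the constant $1$. Expand $g$ in the product basis, and replace the nonconstant basis functions of the coordinates by independent standard Gaussians. Call the resulting multilinear polynomial $\tilde g$. Let $U_\rho h(\xi)=\Ex h(\rho\xi+\sqrt{1-\rho^2}\,Z)$ with $Z$ standard Gaussian, so that $\widetilde{T_\rho g}=U_\rho\tilde g$. We use the invariance principle of \cite{MOO} in its vector form \cite[Section 3]{IM}:

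\begin{quote}
Given $\Sigma$, $E$, $0<\rho<1$, $\zeta>0$ and a Lipschitz function $\Psi:\R^E\to\R$, there is a $\tau>0$ with the following property. For every $n$ and every $g:\Sigma^n\to[0,1]^E$ such that all influences on all components of $T_\rho g$ are at most $\tau$, we have $|\Ex\Psi(T_\rho g)-\Ex\Psi(U_\rho\tilde g)|\le\zeta$.
\end{quote}

\begin{lem}\label{lem:gauss}
Fix $\Sigma$, $M\ge2$ and $\gamma>M-2$. For every sufficiently small $\epsilon>0$ there is an $n_0$ such that, for $n\ge n_0$, every function on $\Sigma^n$ with $\mu_1\le\epsilon^\gamma$ has $\Delta_M\le\epsilon\sqrt n$.
\end{lem}
\begin{IEEEproof}
Fix $\kappa>0$ with $\gamma>(1+2\kappa)(M-2)$, and put
\[
\alpha=\epsilon^\gamma,\qquad\rho=1-\epsilon^{2+2\kappa},\qquad K=\lceil\epsilon^{-1-2\kappa}\rceil,\qquad\eta=\exp(-\epsilon^{-\kappa}).
\]
Suppose that $\Delta_M>\epsilon\sqrt n$. Merging preimages cannot decrease $\Delta_M$. After repeatedly merging two preimages of density at most $\alpha/2$, we may assume $E\le3/\alpha$. Let $\mathcal S\subset\R^E$ be the probability simplex, let $\Pi$ be the Euclidean projection onto it, and let $\chi(x)\in\mathcal S$ be the indicator vector of $f(x)$. For $v\in\mathcal S$, let $\psi(v)$ be the probability that $M$ independent draws from $v$ are distinct.

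\textit{Step 1: smoothing.} Let $\tau>0$, which will not depend on $n$ or $f$. Let $J$ be the set of coordinates with influence above $\tau$ on some component of $T_\rho\chi$. The influences on one component sum to at most $\max_jj\rho^{2j}\le1/(1-\rho)$, so $|J|$ is bounded independently of $n$. Let $g$ be $\chi$ averaged over the coordinates in $J$. All influences on the components of $T_\rho g$ and $T_{\rho^2}g$ are then at most $\tau$.

Draw a uniform $x$. Form $x_1,\dots,x_M$ from it independently, each by resampling $J$ and resampling every other coordinate with probability $1-\rho^2$. These messages are rainbow with probability $\Ex\psi(T_{\rho^2}g)$. With probability tending to $1$ as $n\to\infty$, the union of the resampled sets has size at most $3M\epsilon^{2+2\kappa}n$. Condition on such sets and on $x$ outside their union. By Lemma \ref{lem:conc}(b), the conditional rainbow probability is at most $M^M\exp(-\epsilon^{-2\kappa}/(6M))$. Hence $\Ex\psi(T_{\rho^2}g)\le\eta/2$ for small $\epsilon$ and large $n$.

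\textit{Step 2: passage to Gaussian space.} Put $\Phi=U_\rho(\Pi\circ U_\rho\tilde g)$. It takes values in $\mathcal S$. Differentiating the Gaussian kernel shows that each component is smooth, with gradient norm at most $(1-\rho^2)^{-1/2}\le\epsilon^{-1-\kappa}$. Apply the invariance principle with parameter $\rho$ to the distance from $\mathcal S$, and with parameter $\rho^2$ to $\psi\circ\Pi$. Since $U_\rho$ contracts $L^1$ norms, a small enough $\tau$ gives
\[
\Ex\|\Phi-U_{\rho^2}\tilde g\|_2\le\zeta,\qquad\Ex\psi(\Pi(U_{\rho^2}\tilde g))\le\eta/2+\zeta .
\]
The mean of $U_{\rho^2}\tilde g$ is the vector of preimage densities. Choosing $\zeta$ small in terms of $\epsilon$, we obtain
\[
\Ex\Phi_i\le2\alpha\quad(i\in[E]),\qquad\Ex\psi(\Phi)\le\eta .
\]

Call $\xi$ bad if $\psi(\Phi(\xi))\ge(2M^2)^{-M}$. This has probability $O(\eta)$. If all entries of $\Phi(\xi)$ are below $M^{-2}$, then $\psi(\Phi(\xi))\ge1/2$ by a union bound, so $\xi$ is bad. Let $f'(\xi)$ be the least index of a largest entry of $\Phi(\xi)$. Each value of $f'$ has probability at most $2M^2\alpha+O(\eta)=O(\epsilon^\gamma)$.

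\textit{Step 3: rotation.} Gaussian space has the contraction
\[
\Gamma_i(x,y)=x\cos\frac{\pi i}{2K}+y\sin\frac{\pi i}{2K}.
\]
Since $\epsilon^\gamma K^{M-2}\to0$, Lemma \ref{lem:cover} applies to $f'$ for small $\epsilon$. It gives a random tuple $(\xi_1,\dots,\xi_M)$ that is rainbow with probability at least $(2KM^2)^{1-M}$.

By induction on the definition of $\T_j$, the entries are linear combinations of independent standard Gaussian vectors, with unit coefficient vectors. Consecutive coefficient vectors make an angle of at most $\pi/(2K)$, because applying the same $\Gamma_i$ to two entries does not decrease their correlation. So $\xi_1$ and $\xi_h$ have correlation $\cos\vartheta$ with $0\le\vartheta\le2M/K$.

We use the rotation argument of Maurey and Pisier \cite{Pisier}. Write $\Phi_i(\xi_h)-\Phi_i(\xi_1)$ as the integral of $\langle\nabla\Phi_i(\xi(s)),\xi'(s)\rangle$ along the rotation through the angle $\vartheta$. For each $s$, the vectors $\xi(s)$ and $\xi'(s)$ are independent standard Gaussians. By Jensen's inequality, the difference is therefore subgaussian with parameter $\vartheta\epsilon^{-1-\kappa}\le2M\epsilon^\kappa$. A union bound shows that, except with probability $O(\eta)$,
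\[
|\Phi_i(\xi_h)-\Phi_i(\xi_1)|\le\frac1{2M^2}\quad\text{for all $i$ and $h$.}
\]
Suppose that this holds and that no entry is bad. If the tuple were rainbow, $\Phi(\xi_1)$ would have $M$ entries of size at least $1/(2M^2)$, and $\xi_1$ would be bad. So the rainbow probability is $O(\eta)$. For small $\epsilon$ this contradicts the lower bound $(2KM^2)^{1-M}$, which is polynomial in $\epsilon$.
\end{IEEEproof}

\section{Improved Plotkin-type Bound for FCCs under $b$-symbol distance}\label{sec:b}
We now combine Lemma \ref{lem:plotkin} with the results of Section \ref{sec:near}. Here $Q=q^b$.

\begin{thm}\label{thm:b}
Let $f$ be a nonconstant function on $\F_q^k$.
\begin{enumerate}
\item[(i)] We have
\[
r_b^f\ge\frac{(2t-b+2)(1-P)-\min\{W,\,b\sqrt{2kH}\}}{1-q^{-b}} .
\]
\item[(ii)] For $2\le M\le E$,
\[
r_b^f\ge\frac{2t-b+2-b\sqrt{2k\ln(1/\mu_M)}}{\theta_M}.
\]
\item[(iii)] For integers $M\ge2$ and $K\ge1$ with $4\mu_1(2KM^2)^{M-2}\le1$,
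\[
r_b^f\ge\frac{2t-b+2-bM\max\{1,2\sqrt{k\ln(2KM^3)/K}\}}{\theta_M}.
\]
\item[(iv)] If $\mu_1\le\alpha<1$ and $\beta$ is given by \eqref{eq:beta}, then
\[
r_b^f\ge\frac{2t}{1-q^{-b}}-O\Bigl(\frac t\beta+\sqrt t\Bigr).
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We use the common notation of Section \ref{sec:prelim}, so that the argument covers both distances.

For (i), consider the sum $\sum_{i\ne j}\mu_i\mu_jd(u_i,u_j)$ in Lemma \ref{lem:plotkin}. If the $u_i$ are independent and uniform in their preimages, its mean is $W$. If instead they are chosen by Lemma \ref{lem:conc}(a) with $\pi=\mu$, it is at most
\[
2\lambda\sum_i\mu_id_H(z,u_i)\le\lambda\sqrt{2nH}.
\]
Parts (ii) and (iii) follow by inserting Lemma \ref{lem:conc}(a) and Lemma \ref{lem:cube} into the second inequality of Lemma \ref{lem:plotkin}.

For (iv), let $M=\min\{\lfloor\beta/12\rfloor,\lfloor\sqrt t\rfloor\}$. If $M<2$, then $L=O(t/\beta+\sqrt t)$ and there is nothing to prove. Otherwise take $K=\lceil\Lambda^7\rceil\le\Lambda^8$. Since $2\le M\le\Lambda$ and $\alpha=\Lambda^{-\beta}$,
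\[
4\alpha(2KM^2)^{M-2}\le\Lambda^{2-\beta+11(M-2)}\le1 .
\]
Also $n\le w\Lambda t^2$ and $\ln(2KM^3)\le12\Lambda$. Lemma \ref{lem:cube} gives
\[
\Delta_M\le\max\{M,\,7\sqrt w\,Mt\Lambda^{-5/2}\}=O(t/M).
\]
By Lemma \ref{lem:plotkin},
\[
r^f\ge\Bigl(1-\frac1M\Bigr)\frac{D-\lambda\Delta_M}{w\theta}\ge L-O(t/M).
\]
Finally, $1/M\le24/\beta+2/\sqrt t$.
\end{IEEEproof}

Part (i) contains the known bound \eqref{eq:known}. Apart from the optional term $W$, no part of the theorem requires computing a distance.

To see the size of the gain, note that the right side of \eqref{eq:known} is at most the bound from the full DRM \cite{AAY,SS}, namely
\[
\frac1{w\theta|\X|^2}\sum_{u,v:\,f(u)\ne f(v)}[D-d(u,v)]^+ .
\]
For $k\ge8t$, Hoeffding's inequality shows that two uniform messages differ in at most $2t$ symbols with probability at most $e^{-k/8}$. Both bounds are then at most $2(2t+1)e^{-t}<3$. In this range one still has the familiar bound $r^f\ge(D-\lambda)/w$ from two adjacent messages. When $t,\beta\to\infty$, part (iv) improves it asymptotically by the factor $Q/(Q-1)$, which is $2$ for the binary Hamming distance.

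\begin{example}
Let $q=b=2$, $k=10^6$ and $t=10^5$, and let $f$ be any function with $16$ equally likely values. The bound \eqref{eq:known} is below $3$, and two adjacent messages give $199998$. Since $\theta_{16}=4/5$, part (ii) and \eqref{eq:up2} give $244113\le r_b^f\le250020$.
\end{example}

\subsection{Functions with a fixed number of values under $b$-symbol distance}
\begin{cor}\label{cor:b}
Fix $E\ge2$ and $\mu>0$. Every function on $\F_q^k$ with $E$ values, each of density at least $\mu$, satisfies $r_b^f=2t/\theta_E+O(\sqrt k)$. If the function is linear, the error is $O(1)$.
\end{cor}
\begin{IEEEproof}
Combine \eqref{eq:up1} and Theorem \ref{thm:b}(ii) with $M=E$. A linear function of rank $l$ takes all its $E=q^l$ values on the messages supported on some $l$ entries. Then $\Delta_E\le l$, and Lemma \ref{lem:plotkin} applies directly.
\end{IEEEproof}

\section{Improved Plotkin-type Bound for FCCs under sum-rank distance}\label{sec:sr}
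In this section $Q=q^m$, and a message is treated as a word of $mk$ columns.

\begin{thm}\label{thm:sr}
Let $f$ be a nonconstant function on $(\F_q^{m\times m})^k$.
\begin{enumerate}
\item[(i)] We have
\[
r_{srk}^f\ge\frac{(2t+1)(1-P)-\min\{W,\sqrt{2mkH}\}}{m(1-q^{-m})} .
\]
\item[(ii)] For $2\le M\le E$,
\[
r_{srk}^f\ge\frac{2t+1-\sqrt{2mk\ln(1/\mu_M)}}{m\theta_M}.
\]
\item[(iii)] For integers $M\ge2$ and $K\ge1$ with $4\mu_1(2KM^2)^{M-2}\le1$,
\[
r_{srk}^f\ge\frac{2t+1-M\max\{1,2\sqrt{mk\ln(2KM^3)/K}\}}{m\theta_M}.
\]
\item[(iv)] If $\mu_1\le\alpha<1$ and $\beta$ is given by \eqref{eq:beta}, then
\[
r_{srk}^f\ge\frac{2t}{m(1-q^{-m})}-O\Bigl(\frac t\beta+\sqrt t\Bigr).
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Use the proof of Theorem \ref{thm:b} with $n=mk$, $\lambda=1$, $w=m$ and $D=2t+1$.
\end{IEEEproof}

The quantity $W$ is computed with the sum-rank distance itself. Part (i) therefore contains the stronger of the two bounds in \cite[Theorem 2]{SRR}, which uses the exact mean rank.

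\subsection{Functions with a fixed number of values under sum-rank distance}
The proof of Corollary \ref{cor:b}, with Theorem \ref{thm:sr} in place of Theorem \ref{thm:b}, gives the following.
\begin{cor}\label{cor:sr}
Fix $E\ge2$ and $\mu>0$. Every function on $(\F_q^{m\times m})^k$ with $E$ values, each of density at least $\mu$, satisfies $r_{srk}^f=2t/(m\theta_E)+O(\sqrt k)$. If the function is $\F_q$-linear, the error is $O(1)$.
\end{cor}

\section{Tightness of the Bounds}\label{sec:tight}
For $1/|\X|\le\alpha<1$, define
\[
R=R(k,t,\alpha)=\min\{r^f:\ \mu_1\le\alpha\}.
\]
This is the best lower bound that can be stated in terms of $k$, $t$ and $\alpha$.

Our construction applies the standard $(h+1)$-coloured cover of $\mathbb Z^h$ from dimension theory (see \cite{BD}) to $h$ partial weights of the message. For $h=1$ it is the weight distribution function of \cite{LBWY}. Encoding a colour of the function value is also the method of \cite{Local,Localb}. Call a symbol \emph{active} if it is nonzero or, in the sum-rank case, if its top left entry is nonzero.

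\begin{lem}\label{lem:constr}
If $h\ge1$ is an integer and $(8qh^3t^2/k)^{h/2}\le\alpha<1$, then there is an $(h+1)$-colourable function on $\X$ with $\mu_1\le\alpha$.
\end{lem}
\begin{IEEEproof}
The hypothesis implies $k>h$. Split the positions into $h$ groups of size at least $k/(2h)$, and let $s_j$ count the active symbols in group $j$. For a uniform message, the $s_j$ are independent binomial variables. Put $v=(q-1)/q^2\ge1/(2q)$. For a group of size $N$, Fourier inversion bounds every point probability by
\[
\frac1{2\pi}\int_{\R}e^{-2Nvx^2/\pi^2}\,dx=\sqrt{\frac{\pi}{8Nv}}\le\sqrt{\frac{2qh}{k}} .
\]

Let $y_j=\lfloor s_j/(2t)\rfloor$. Let $c\in\{0,\dots,h\}$ be the least residue modulo $h+1$ that none of $y_1,\dots,y_h$ takes. Define
\[
f=\Bigl(c,\Bigl\lfloor\frac{y_1-c}{h+1}\Bigr\rfloor,\dots,\Bigl\lfloor\frac{y_h-c}{h+1}\Bigr\rfloor\Bigr),
\]
and give this value the colour $c$. A value of $f$ confines each $s_j$ to $2th$ integers, so its density is at most $(2th\sqrt{2qh/k})^h\le\alpha$.

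Suppose that two messages have different values with the same colour $c$. For some $j$, their numbers $y_j$ lie strictly on opposite sides of an integer congruent to $c$. Their counts $s_j$ then differ by more than $2t$, so the messages differ in more than $2t$ symbols.
\end{IEEEproof}

\begin{thm}\label{thm:tight}
The following statements hold for both distances.
\begin{enumerate}
\item[(a)] There is a constant $c>0$ such that, if $k\ge10^6q^2t^2\ln^6(1/\alpha)$ and $2\le\beta\le c\sqrt t$, then
\[
R=L-\Theta(t/\beta).
\]
\item[(b)] Along any sequence of parameters $(k,t,\alpha)$ with $t\to\infty$, we have $\liminf R/L\ge1$ if and only if $\beta\to\infty$.
\item[(c)] Fix a non-integer $\gamma>0$, and let $M=\lceil\gamma\rceil+1$. With $t=\lceil\epsilon\sqrt k\rceil$,
\[
\lim_{\epsilon\to0}\ \limsup_{k\to\infty}\left|\frac{R(k,t,\epsilon^\gamma)}{2t}-\frac1{w\theta_M}\right|=0 .
\]
\item[(d)] Fix $E>Q$. There is a $\mu>0$ such that, for all large $k$ and all $t\ge\sqrt k$, some function with $E$ values, each of density at least $\mu$, has $r^f\le2t/(w\theta_E)-\Omega(\sqrt k)$.
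\end{enumerate}
\end{thm}
\begin{IEEEproof}
Put $A=\ln(1/\alpha)$ and $y=k/t^2$. Suppose first that
\begin{equation}\label{eq:range}
A\ge1,\qquad y\ge10^6q^2A^6,
\end{equation}
and take $h=\lceil4A/\ln y\rceil\le5A$. Then $8qh^3\le\sqrt y$, so $(8qh^3/y)^{h/2}\le y^{-h/4}\le\alpha$. Since $\Lambda\le y^2$, we also have $h\le8\beta+1$. Apply Lemma \ref{lem:constr} and \eqref{eq:up2} with the least power $M'$ of $Q$ that is at least $h+1$. This gives
\begin{equation}\label{eq:Rup}
R\le L-\frac L{M'}+M'+2\lambda,\qquad M'\le Q(8\beta+2).
\end{equation}

(a) The assumptions imply \eqref{eq:range}, because $A\ge\beta\ln2>1$. They also give $M'\le9Q\beta$. Thus $L/M'\ge2t/(9Qw\beta)$, whereas $M'+2\lambda\le(9Q+\lambda)c^2t/\beta$. For small $c$ we obtain $L-R=\Omega(t/\beta)$. Part (iv) of Theorems \ref{thm:b} and \ref{thm:sr} gives $L-R=O(t/\beta)$.

(b) If $\beta\to\infty$, use part (iv) again. Otherwise, pass to a subsequence on which $\beta\le\beta_0$ and either $\alpha\ge\alpha_0>0$ or $\alpha\to0$. In the first case, cut $\X$ into sets of $\lfloor\alpha|\X|\rfloor$ messages and at most one smaller set. This defines a function with at most $2/\alpha_0+1$ values, and \eqref{eq:up2} gives $\limsup R/L<1$ on the subsequence. In the second case, $y\ge e^{A/\beta_0}-A-2$, so \eqref{eq:range} eventually holds. Then \eqref{eq:Rup} gives the same conclusion.

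(c) We have $M-2<\gamma<M-1$. For small $\epsilon$ and large $k$, Lemma \ref{lem:constr} applies with $h=M-1$. Hence $R\le2t/(w\theta_M)+O(1)$ by \eqref{eq:up1}. For the lower bound, fix $\gamma'\in(M-2,\gamma)$ and put $\epsilon'=\epsilon^{\gamma/\gamma'}$. By Lemma \ref{lem:gauss}, applied with $\gamma'$ and $\epsilon'$, every function with $\mu_1\le\epsilon^\gamma$ has $\Delta_M\le\epsilon'\sqrt{wk}$ for small $\epsilon$ and large $k$. Since $\epsilon'/\epsilon\to0$, Lemma \ref{lem:plotkin} completes the proof.

(d) Let $s$ be the total number of active symbols, and let $g=\lceil\sqrt k\rceil$. Cut the range of $s$ at $E-1$ points spaced $g$ apart, starting at its mean. Let $f$ be the index of the interval that contains $s$. By the central limit theorem, all $E$ densities are bounded below for large $k$. Messages with different indices of the same parity are at distance at least $g$.

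Append a word of a two-word code of distance $g$ for the parity of the index. Then append a word of an $E$-word code of distance $2t-g+2\lambda$ for the index itself. By \eqref{eq:concat}, this is an FCC. By Lemma \ref{lem:codes} and $\theta_2=1$, its redundancy is at most
\[
\frac gw+\frac{2t-g}{w\theta_E}+O(1).
\]
The claim follows because $\theta_E<1$ for $E>Q$.
\end{IEEEproof}

Part (d) shows that the error $O(\sqrt k)$ in Corollaries \ref{cor:b} and \ref{cor:sr} cannot be reduced in general.

\begin{example}
For the binary Hamming distance, in the limit of part (c), $R/t$ tends to $2$ for $0<\gamma<1$, to $3$ for non-integer $\gamma\in(1,3)$, and to $10/3$ for non-integer $\gamma\in(3,5)$. These steps increase to the Plotkin value $4$.
\end{example}

\section{Conclusion}\label{sec:concl}
Preimage sizes alone give Plotkin-type bounds for FCCs under the $b$-symbol and sum-rank distances, including for messages much longer than the number of errors. As $t\to\infty$, an upper limit on these sizes forces the full Plotkin redundancy asymptotically exactly when $\beta\to\infty$. Parts (a)--(c) of Theorem \ref{thm:tight} concern the least redundancy under the size constraint, and an individual function may need more. We have not determined the constant in the term $t/\beta$. We also do not know whether the exact values in Theorem \ref{thm:tight}(c) persist when $t$ is polynomially smaller than $\sqrt k$.

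\begin{thebibliography}{99}
\bibitem{LBWY} A. Lenz, R. Bitar, A. Wachter-Zeh and E. Yaakobi, ``Function-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{AAY} A. Singh, A. K. Singh and E. Yaakobi, ``Function-correcting codes for $b$-symbol read channels,'' arXiv:2503.12894.
\bibitem{SS} S. K. Kammila and B. S. Rajan, ``Function-correcting codes for sum-rank metric,'' arXiv:2607.03857.
\bibitem{WG} K. L. Jagatti, K. Hareesh, N. T. Rashid Ummer and B. S. Rajan, ``A general Plotkin-type bound on function-correcting codes with Wyner-Graham distance,'' arXiv:2608.29573.
\bibitem{Mono} K. L. Jagatti and B. S. Rajan, ``Plotkin-type bound on function-correcting codes for monomial mappings,'' arXiv:2610.04546.
\bibitem{SRR} S. Sampath H, N. T. Rashid Ummer and B. S. Rajan, ``Simplified Plotkin-type bounds for function-correcting codes with $b$-symbol and sum-rank distances,'' arXiv:2611.28788.
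\bibitem{Local} C. Rajput, B. S. Rajan, R. Freij-Hollanti and C. Hollanti, ``Function-correcting codes for locally bounded functions,'' arXiv:2504.07804.
\bibitem{Localb} G. K. Verma, A. Singh and A. K. Singh, ``Function-correcting $b$-symbol codes for locally $(\lambda,\rho,b)$-functions,'' arXiv:2505.09473.
\bibitem{RJR} C. Rajput, K. L. Jagatti and B. S. Rajan, ``On optimal encodings and systematicity in function-correcting codes,'' arXiv:2610.09011.
\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.
\bibitem{Gromov} M. Gromov, ``Singularities, expanders and topology of maps. Part 2: From combinatorics to topology via algebraic isoperimetry,'' \emph{Geom. Funct. Anal.}, vol. 20, pp. 416--526, 2010.
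\bibitem{Karasev} R. N. Karasev, ``An analogue of Gromov's waist theorem for coloring the cube,'' arXiv:1109.1078.
\bibitem{Matdinov} M. Matdinov, ``Size of components of a cube coloring,'' arXiv:1111.3911.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, ``Noise stability of functions with low influences: Invariance and optimality,'' \emph{Ann. of Math.}, vol. 171, pp. 295--341, 2010.
\bibitem{IM} M. Isaksson and E. Mossel, ``Maximally stable Gaussian partitions with discrete applications,'' \emph{Israel J. Math.}, vol. 189, pp. 347--396, 2012.
\bibitem{YBS} E. Yaakobi, J. Bruck and P. H. Siegel, ``Constructions and decoding of cyclic codes over $b$-symbol read channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Hatcher} A. Hatcher, \emph{Algebraic Topology}. Cambridge Univ. Press, 2002.
\bibitem{Pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol. 1206, Springer, 1986.
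\bibitem{BD} G. Bell and A. Dranishnikov, ``Asymptotic dimension,'' \emph{Topology Appl.}, vol. 155, 2008.
\end{thebibliography}

\end{document}
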